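# An Explicit Formula for Time Dependent Flows with Unlimited Storage

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

We begin with the two problems solved in this paper, and then describe the results and the earlier work.

Both problems use a directed graph $G=(V,E)$ with $n\ge2$ vertices and no loops or parallel edges, and a time horizon $[0,T]$. Each edge $e$ has an integrable capacity $C_e\ge 0$ and a Borel measurable traversal time $L_e\ge0$. Flow entering $e$ at time $t$ arrives at time $a_e(t)=t+L_e(t)$. If $a_e(t)>T$, we set $C_e(t)=0$ and ignore that departure time. Overtaking is allowed, but we assume throughout that

**(A)** for every edge $e$ and every $\tau$, the set $\{t: a_e(t)=\tau\}$ has measure zero.

This holds, for example, for all constant traversal times. Given integrable supply rates $b_v$, put $B_v(\tau)=\int_0^\tau b_v(t)\,dt$. Under flow rates $F_e$, the amount stored at $v$ at time $\tau$ is

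$$X_v(\tau)=B_v(\tau)+\sum_{e=uv}\int_{a_e(t)\le\tau}F_e(t)\,dt-\sum_{e=vw}\int_0^\tau F_e(t)\,dt. \tag{1}$$

**Problem 1 (Time dependent maximum flow problem)**
A source $s$ and a sink $d$ are given, and all $b_v$ are zero. Find measurable functions $F_e$ solving

$$\max X_d(T) \tag{2}$$

$$0\le F_e(t)\le C_e(t)\qquad \forall e\in E,\ t\in[0,T] \tag{3}$$

$$X_v(\tau)\ge0\qquad \forall v\in V\setminus\{s,d\},\ \tau\in[0,T]. \tag{4}$$

**Problem 2 (Time dependent transshipment problem)**
Supply rates with $\sum_v B_v(T)=0$ are given, negative values being demands. Find measurable functions $F_e$ that satisfy (3), and satisfy (4) at every vertex.

Gyimesi [12] studies Problem 1 with $L_e\equiv0$ and approximates its value by time expanded graphs. He points out that time expansion is not polynomial when the graph is small, $T$ is large and the functions have a short description.

We solve both problems exactly, without time expansion. Under (A), the results are the following.

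- A solution is given by an explicit formula. The stored amounts come from $n$ successive partial minimizations of one function of $n$ real variables. The rates then come from independent static flow problems on $G$ (Theorems 1 and 2).
- For zero traversal times, a solution can be computed with $O(n^22^n)$ operations on functions of one variable, for arbitrary integrable capacities (Theorem 3).
- Suppose that capacities and supplies are piecewise polynomial of degree at most $D$ and traversal times are piecewise affine, with $K$ pieces in total. Then a solvable instance has a piecewise polynomial solution with $K\cdot(n(D+1))^{O(n^2)}$ pieces, whatever $T$ is. For rational data of bit length $N$, it can be computed exactly in time $h(n,D)N^{O(1)}$ for some function $h$ (Theorems 4 and 5).
- For piecewise analytic data, the formula gives a piecewise analytic flow (Theorem 6).

All results concern one commodity and unlimited storage. The bounds are not polynomial in $n$.

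Exact algorithms are known for constant data [8], and for several models with piecewise constant data [7, 13, 16, 22]. Sheridan and Chawla [22] ask about piecewise linear capacities and traversal times. Theorem 5 gives a fixed-parameter answer to the continuous-time form of their question.

For general capacities, maximum flow – minimum cut theorems are proved in [2, 14, 17, 18], and earliest arrival flows go back to Gale [10]. What is new here is the construction of the flow. To our knowledge, no earlier method for general capacities ends after a number of steps bounded in terms of the graph. Pullan obtains piecewise analytic solutions for a wider class of programs, without delays [20] or with rational constant delays [21]. In our setting the delays may be irrational or vary with time.

Several ingredients are borrowed. Successive partial minimization is a standard step in multi-marginal optimal transport, see [11]. The lattice properties of minimizers are due to Topkis [23]. Chains of tight cuts are used in [13, 19]. Describing a flow by a clock at each vertex and a family of static flows resembles the treatment of Nash flows in [15].

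# 2 The formula

In this section we construct a solution of Problem 2. We first choose how much each vertex stores, and only afterwards decide how the flow moves. Problem 1 is reduced to this case at the end.

## 2.1 Definitions

**Definition 1.** A *cut* is a vector $\theta\in[0,T]^V$, where $v$ is on the source side after time $\theta_v$. Its size is

$$\Psi(\theta)=\sum_v B_v(\theta_v)+\sum_{e=uv}\int C_e(t)\,\mathbf 1[t>\theta_u,\ a_e(t)\le\theta_v]\,dt. \tag{5}$$

We write $\wedge$ and $\vee$ for the coordinatewise minimum and maximum, and $\mathbf 0,\mathbf T$ for the two extreme cuts.

**Lemma 1**
The function $\Psi$ is continuous, $\Psi(\mathbf 0)=\Psi(\mathbf T)=0$, and $\Psi$ is submodular:
$$\Psi(\theta\wedge\theta')+\Psi(\theta\vee\theta')\le\Psi(\theta)+\Psi(\theta').$$
Every $F$ with (3) satisfies

$$\Psi(\theta)-\sum_vX_v(\theta_v)=\sum_{e=uv}\int\Big((C_e-F_e)\,\mathbf 1[t>\theta_u,\ a_e\le\theta_v]+F_e\,\mathbf 1[t\le\theta_u,\ a_e>\theta_v]\Big)dt\ \ge\ 0. \tag{6}$$

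*Proof.* Continuity follows from (A) and dominated convergence. The two extreme values follow from (A) and $\sum_vB_v(T)=0$. The indicator in (5) is a nonincreasing function of $\theta_u$ times a nondecreasing function of $\theta_v$, so it is submodular. For (6), insert (1) and use
$$\mathbf 1[a_e\le\theta_v]-\mathbf 1[t\le\theta_u]=\mathbf 1[t>\theta_u,\ a_e\le\theta_v]-\mathbf 1[t\le\theta_u,\ a_e>\theta_v].\qquad\square$$

**Definition 2.** Number the vertices $1,\dots,n$ in any order. Put $\Psi_0=\Psi$, and for $k=1,\dots,n$ let

$$x_k(t)=\min\{\Psi_{k-1}(\theta):\theta_k=t\},\qquad \Psi_k(\theta)=\Psi_{k-1}(\theta)-x_k(\theta_k). \tag{7}$$

The set of *tight cuts* is $Z=\{\theta:\Psi_n(\theta)=0\}$.

**Lemma 2**
Suppose $\Psi\ge0$. Then each $x_k$ is continuous and nonnegative, and $x_k(0)=0$. The set $Z$ is compact, is closed under $\wedge$ and $\vee$, and contains $\mathbf 0$ and $\mathbf T$. For every $k$ and $t$, some $z\in Z$ has $z_k=t$.

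*Proof.* By induction, each $\Psi_k$ is continuous, submodular and nonnegative, and each $x_k$ is continuous and nonnegative. Thus $0\le\Psi_n\le\dots\le\Psi_0$. This gives $\mathbf 0,\mathbf T\in Z$ and $x_k(0)=0$. The zeros of a nonnegative submodular function are closed under $\wedge$ and $\vee$. Finally, a minimizer in (7) is a zero of $\Psi_k$, and hence of $\Psi_n$. $\square$

## 2.2 Sweep of tight cuts

**Definition 3.** A *sweep* is a coordinatewise nondecreasing map $\gamma:[0,nT]\to Z$ with $\sum_v\gamma_v(\lambda)=\lambda$.

Each coordinate of a sweep is 1-Lipschitz and maps onto $[0,T]$. It will serve as the clock of its vertex.

**Lemma 3**
If $\Psi\ge0$, then a sweep exists.

*Proof.* We build closed chains $\Gamma_0\subseteq\dots\subseteq\Gamma_n\subseteq Z$, starting from $\Gamma_0=\{\mathbf 0,\mathbf T\}$. A *gap* of a chain is a pair of consecutive elements $z^-<z^+$.

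For a gap of $\Gamma_{k-1}$ and $t\in[z_k^-,z_k^+]$, consider
$$\{z\in Z: z^-\le z\le z^+,\ z_k=t\}.$$
This set contains $(z\vee z^-)\wedge z^+$ for any $z\in Z$ with $z_k=t$. It is compact and closed under $\wedge$, so it has a least element $z(t)$. For $t<t'$ it also contains $z(t)\wedge z(t')$, so $z(t)\le z(t')$. Insert these elements into all gaps, and let $\Gamma_k$ be the closure of the resulting chain.

By compactness, any value missed by coordinate $k$ on $\Gamma_{k-1}$ lies inside a gap. So coordinate $k$ takes every value on $\Gamma_k$. It follows that $\Gamma_n$ has no gaps. The coordinate sum therefore maps $\Gamma_n$ bijectively onto $[0,nT]$, and its inverse is a sweep. $\square$

## 2.3 The flow

Suppose $\Psi\ge0$ and fix any sweep. The *label* of time $t$ at vertex $v$ is $\ell_v(t)=\min\{\lambda:\gamma_v(\lambda)\ge t\}$. Then $\gamma_v(\ell_v(t))=t$, and

$$t\le\gamma_v(\lambda)\iff\ell_v(t)\le\lambda. \tag{8}$$

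For $e=uv$, let $p_e(t)=\ell_u(t)$ be the label of departure and $q_e(t)=\ell_v(a_e(t))$ the label of arrival. We will saturate the edge when $q_e<p_e$ and leave it empty when $q_e>p_e$.

To handle equal labels, let $F_e^0=C_e\mathbf 1[q_e<p_e]$, and let $X_v^0$ be given by (1) for $F^0$. Define

$$\delta_v(\lambda)=(x_v-X^0_v)(\gamma_v(\lambda)),\qquad \nu_e(I)=\int C_e(t)\,\mathbf 1[p_e(t)=q_e(t)\in I]\,dt. \tag{9}$$

Here $\delta_v$ is the amount still missing at $v$, and the measure $\nu_e$ is the capacity still undecided. Let $\nu=\sum_e\nu_e$, and take Borel densities $c_e=d\nu_e/d\nu$ and $g_v=d\delta_v/d\nu$. Let $f(\lambda)$ be the lexicographically least solution of the static problem

$$0\le f_e\le c_e(\lambda)\quad\forall e\in E,\qquad \sum_{e=uv}f_e-\sum_{e=vw}f_e=g_v(\lambda)\quad\forall v\in V. \tag{10}$$

Put $f(\lambda)=0$ if there is none. With the convention $0/0=0$, the flow is

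$$F_e(t)=\begin{cases}C_e(t), & q_e(t)<p_e(t),\\[2pt] C_e(t)\,f_e(p_e(t))/c_e(p_e(t)), & q_e(t)=p_e(t),\\[2pt] 0, & q_e(t)>p_e(t).\end{cases} \tag{11}$$

If $\nu$ is absolutely continuous, we may use Lebesgue densities instead. This multiplies $c$, $g$ and $f$ by a common factor and does not change (11).

**Theorem 1**
Under (A), Problem 2 is solvable if and only if $\Psi\ge0$. In that case the following hold for every vertex order and every sweep.

1. The densities $g_v$ exist, and (10) is solvable for $\nu$-almost every $\lambda$.
2. The flow (11) is a solution, and $X_v=x_v$ for every $v$.
3. Every solution with $X_j=x_j$ for all $j<k$ satisfies $X_k(t)\le x_k(t)$ for all $t$.

The main point is the first statement. The functions $x_v$ were chosen without reference to any flow, so we must show that they can be realized at every moment.

*Proof.*

- *Necessity and statement 3.*

  For a solution, (6) gives $\Psi(\theta)\ge\sum_vX_v(\theta_v)\ge0$. If also $X_j=x_j$ for $j<k$, it gives $\Psi_{k-1}(\theta)\ge X_k(\theta_k)$. Now minimize over the cuts with $\theta_k=t$.

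- *Statement 1.*

  Choose a number $\lambda_v\in[0,nT]$ for each vertex, and put $\theta_v=\gamma_v(\lambda_v)$. Applying (6) to $F^0$ and using (8), we obtain

  $$\Psi_n(\theta)+\sum_v\delta_v(\lambda_v)=\sum_{e=uv}\int C_e\Big(\mathbf 1[\lambda_u<p_e\le q_e\le\lambda_v]+\mathbf 1[\lambda_v<q_e<p_e\le\lambda_u]\Big)dt. \tag{12}$$

  If all $\lambda_v$ equal $\lambda$, then $\theta\in Z$ and the right side is zero. Hence $\sum_v\delta_v(\lambda)=0$ for every $\lambda$.

  Now take an interval $I=(\lambda,\lambda']$ and a set $S\subseteq V$. Let $\lambda_v=\lambda'$ on $S$ and $\lambda_v=\lambda$ elsewhere. Since $\Psi_n\ge0$, (12) yields
  $$\sum_{v\in S}\big(\delta_v(\lambda')-\delta_v(\lambda)\big)\le\sum_{e\text{ enters }S}\nu_e(I)+\sum_e\int C_e\,\mathbf 1[p_e\ne q_e,\ p_e\in I,\ q_e\in I]\,dt.$$

  Divide $I$ into intervals of length at most $\varepsilon$ and add up their inequalities. The left side and the first term on the right are additive. The last terms add up to at most
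  $$\sum_e\int C_e\,\mathbf 1[0<|p_e-q_e|\le\varepsilon]\,dt,$$
  which tends to zero with $\varepsilon$ by dominated convergence. Therefore

  $$\sum_{v\in S}\big(\delta_v(\lambda')-\delta_v(\lambda)\big)\le\sum_{e\text{ enters }S}\nu_e(I). \tag{13}$$

  Taking $S=\{v\}$ and $S=V\setminus\{v\}$ gives $|\delta_v(\lambda')-\delta_v(\lambda)|\le\nu(I)$, so $g_v$ exists. We have $\delta_v(0)=0$, and $\nu$ has no atoms because each $\ell_u$ is injective. Thus $\delta_v(\lambda)=\int_{[0,\lambda]}g_v\,d\nu$.

  Since (13) holds on all intervals, the densities satisfy, $\nu$-almost everywhere,

  $$\sum_{v\in V}g_v=0,\qquad\sum_{v\in S}g_v\le\sum_{e\text{ enters }S}c_e\quad\forall S\subseteq V. \tag{14}$$

  By Gale's feasibility theorem [9], (10) is solvable exactly when (14) holds.

- *Statement 2.*

  The lexicographically least solution of (10) is a semialgebraic function of $(c,g)$. So $F$ is measurable, and it clearly satisfies (3). By (8) and the definition of $\nu_e$,
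  $$(X_v-X_v^0)(\gamma_v(\lambda))=\int_{[0,\lambda]}\Big(\sum_{e=uv}f_e-\sum_{e=vw}f_e\Big)d\nu=\int_{[0,\lambda]}g_v\,d\nu=\delta_v(\lambda).$$
  As $\gamma_v$ is onto, (9) gives $X_v=x_v$. This is nonnegative by Lemma 2. $\square$

## 2.4 Maximum flow

For Problem 1, let $\Phi$ be the function (5) with all $B_v=0$, and put

$$M(t)=\min\{\Phi(\theta):\theta_s=0,\ \theta_d=t\},\qquad F^*=M(T). \tag{15}$$

Extend the horizon to $[-1,T+1]$, with zero capacities and traversal times on the new parts. Give $s$ the supply rate $F^*$ on $[-1,0]$, and give $d$ the demand rate $F^*$ on $[T,T+1]$. Up to a shift of time, this is an instance of Problem 2. Number $d$ first.

**Theorem 2**
Under (A), this instance is solvable, and its flow (11) is an optimal solution of Problem 1 of value $F^*$. The flow maximizes $X_d(t)$ for all $t\in[0,T]$ simultaneously.

*Proof.* Let $\bar\theta$ be the point of $[0,T]^V$ nearest to $\theta$. Then
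$$\Psi(\theta)=\Phi(\bar\theta)+(\alpha-\beta)F^*,\qquad\alpha=\min(\theta_s+1,1),\quad\beta=\max(\theta_d-T,0).$$
This is nonnegative if $\alpha=1$ or $\beta=0$. Otherwise $\bar\theta_s=0$ and $\bar\theta_d=T$, so $\Phi(\bar\theta)\ge F^*$ and again $\Psi(\theta)\ge0$. Hence Theorem 1 applies. Separating the cases $\alpha=1$ and $\alpha<1$ also shows that $x_d(t)\ge\min(F^*,M(t))$ on $[0,T]$.

Conversely, (6) shows that any feasible flow of Problem 1 has $X_d(t)\le M(t)$. In particular, its value is at most $F^*$. Keeping only the flow with $a_e\le t$ gives a feasible flow of value at least $X_d(t)$. So $X_d(t)\le\min(F^*,M(t))\le x_d(t)$. $\square$

Only $F^*$ units are present in the extended network. Thus the same flow is optimal under any storage limits that are at least $F^*$.

As an example, take the path $s\to v\to d$ with $T=2$, zero traversal times, $C_{sv}(t)=t$ and $C_{vd}(t)=1$. Then $M(t)=t^2/2$ for $t\le1$ and $M(t)=t-1/2$ afterwards, so $F^*=3/2$. On $[0,2]$ the order $d,v,s$ gives
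$$x_d=M,\qquad x_v(t)=\min(t^2/2,\,3/2)-M(t).$$
The flow is $F_{vd}(t)=\min(t,1)$, with $F_{sv}(t)=t$ until time $\sqrt3$ and zero afterwards.

# 3 Exact algorithms

In this section we evaluate the formula for three classes of data. We then show that the bounds depend on unlimited storage.

## 3.1 Zero traversal times

This is the continuous model of [12]. Put $A_e(t)=\int_0^tC_e(\tau)\,d\tau$.

**Definition 4.** The *elementary operations* are the sum, difference and pointwise minimum of two functions, and the two running minima $t\mapsto\min_{\tau\le t}y(\tau)$ and $t\mapsto\min_{\tau\ge t}y(\tau)$.

**Theorem 3**
Suppose that all $L_e$ are zero. A sequence of $O(n^22^n)$ elementary operations, depending only on $G$, computes $x_1,\dots,x_n$ from the functions $A_e$ and $B_v$. After differentiating the $x_v$, another $O(n^22^n)$ pointwise operations give a solution of Problem 2 whenever one exists. The value $F^*$ needed for Problem 1 is obtained within the same bound.

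*Proof.* Let $A_S$ be the sum of $A_e$ over the edges leaving $S$. For $v\notin S$, put $w_{S,v}=B_v+A_S-A_{S+v}$. Suppose $\theta_{v_1}\le\dots\le\theta_{v_n}$, and let $S_i=\{v_1,\dots,v_i\}$. Between $\theta_{v_i}$ and $\theta_{v_{i+1}}$, formula (5) counts exactly the edges leaving $S_i$. Hence
$$\Psi(\theta)=\sum_{i=1}^nw_{S_{i-1},v_i}(\theta_{v_i}).$$
Starting from $P_\emptyset=0$ and $\bar P_V=0$, compute

$$P_S(t)=\min_{\tau\le t}\ \min_{v\in S}\,(P_{S-v}+w_{S-v,v})(\tau),\qquad \bar P_S(t)=\min_{\tau\ge t}\ \min_{v\notin S}\,(w_{S,v}+\bar P_{S+v})(\tau). \tag{16}$$

By induction, $P_S(t)$ is the least contribution of $S$ when its vertices come first and their times are at most $t$. Likewise, $\bar P_S(t)$ is the least contribution of the other vertices when their times are at least $t$. Therefore
$$x_1=\min_{S\not\ni1}\big(P_S+w_{S,1}+\bar P_{S+1}\big).$$
Replace $B_1$ by $B_1-x_1$ and continue with the next vertex. Each round takes $O(n2^n)$ operations.

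For $F^*$, take $B=0$ and run the first recursion from $P_{\{s\}}=0$, over the sets that contain $s$ and avoid $d$. Then $F^*=P_{V-d}(T)+A_{V-d}(T)$.

It remains to find the rates. By Theorem 1, the $x_v$ are absolutely continuous, and for almost every $t$ there is a static flow with capacities $C_e(t)$ and net inflows $x_v'(t)-b_v(t)$. Any measurable choice of these flows is a solution. To make one, start with
$$\sigma_S=\sum_{v\in S}(x_v'-b_v)-\sum_{e\text{ enters }S}C_e.$$
For each edge in turn, set
$$F_e=\max\Big(0,\ C_e+\max_{S:\ e\text{ enters }S}\sigma_S\Big).$$
Then add $C_e-F_e$ to $\sigma_S$ if $e$ enters $S$, and add $F_e$ if $e$ leaves $S$. By criterion (14), each chosen value is the least one that extends to a static flow. This takes $O(2^n)$ operations per edge. $\square$

## 3.2 Piecewise polynomial data

Suppose now that all $C_e$ and $b_v$ are piecewise polynomial of degree at most $D$, and that all $L_e$ are piecewise affine. Condition (A) says that no piece of $L_e$ has slope $-1$. Let $K$ be the total number of pieces of these functions.

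**Theorem 4**
For such data, Problem 1 and every solvable instance of Problem 2 have a solution that is piecewise polynomial of degree at most $D$, with at most $K\cdot(n(D+1))^{O(n^2)}$ pieces in total.

The bound does not involve $T$ or the coefficients, which may be arbitrary real numbers.

*Proof.* By Theorem 2 it is enough to treat Problem 2.

At each vertex $v$, *mark* the times $0$ and $T$ and the breakpoints of $b_v$. For each edge $e=uv$, divide $[0,T]$ into intervals $I$ on which $C_e$ is polynomial and $a_e$ is affine. Mark the ends of $I$ at $u$, and mark the ends of $a_e(I)$ at $v$ if they lie in $[0,T]$.

We will show by induction that $x_k$ is piecewise polynomial of degree at most $D+1$. Once this is known, we mark its breakpoints at vertex $k$. Let $K_k$ be the number of marks at that stage, so $K_0=O(K)$.

A *cell* is a product $Q=\prod_vJ_v$ of closed intervals between consecutive marks. For $e=uv$, the affine formula for $a_e$ on $J_u$ defines a hyperplane $\theta_v=a_e(\theta_u)$. These hyperplanes and the facets of $Q$ divide $Q$ into $n^{O(n)}$ relatively open convex *faces*. Let $R$ be $(D+1)^n$ times this bound.

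**Lemma 4**
At stage $k$, each face has affine coordinates $y_1,\dots,y_r$, ranging over an open set, with the following properties. Every $\theta_v$ is constant or is an affine function of a single $y_j$. Moreover, $\Psi_k=\mathrm{const}+\sum_j\pi_j(y_j)$, where the $\pi_j$ are polynomials of degree at most $D+1$.

*Proof.* Consider the part of (5) that comes from one interval $I$ of an edge $e=uv$. It is the integral of a polynomial over $\{t\in I:t>\theta_u,\ a_e(t)\le\theta_v\}$. If nonempty, this is an interval whose ends are among the ends of $I$, the point $\theta_u$ and the point $a_e^{-1}(\theta_v)$. The marks and the hyperplane of $e$ determine which case occurs. So on a face, $\Psi_k$ is a sum of polynomials in single coordinates, of degree at most $D+1$.

The affine hull of the face is given by equations $\theta_v=\mathrm{const}$ and $\theta_v=\alpha\theta_u+\beta$ with $\alpha\ne0$. Group the vertices that are connected by equations of the second kind. Each group is either fixed or has one free parameter. $\square$

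- *The functions $x_k$.*

  The minimizers in (7) form a compact set closed under $\wedge$. Let $\zeta(t)$ be the least one. For $t<t'$, submodularity shows that $\zeta(t)\wedge\zeta(t')$ is a minimizer for $t$. So $\zeta$ is nondecreasing, and $[0,T]$ splits into at most $K_{k-1}$ intervals on each of which $\zeta$ stays in one cell.

  A face on which $\theta_k$ is constant accounts for only one value of $t$. On any other face, $t$ determines one parameter $y_j$. At $\zeta(t)$, each remaining $y_i$ is a critical point of $\pi_i$, and $\pi_i$ has at most $D+1$ critical values. So on each of our intervals, apart from finitely many points, $x_k(t)$ equals one of $R$ polynomials of degree at most $D+1$.

  Since $x_k$ is continuous, it can pass from one polynomial to another only where they agree. There are at most $(D+1)R^2$ such points. This completes the induction and gives
  $$K_n\le K\cdot(n(D+1))^{O(n^2)}.$$

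- *The sweep.*

  A point of $Z$ minimizes $\Psi_n$ on its face, so each of its $y_j$ is critical. Fix the $y_j$ for which $\pi_j$ is not constant, and let the others vary within the face. This gives a convex subset of $Z$. Taking closures, we see that $Z\cap Q$ is a union of at most $R$ closed convex sets.

  Any sweep splits into at most $K_n$ parts, each lying in one cell. We straighten each part as follows. From the current parameter $\lambda$, choose one of the convex sets that contains $\gamma(\lambda')$ for a sequence $\lambda'\downarrow\lambda$. It also contains $\gamma(\lambda)$. Go along a segment to the last point of the part in that set, and repeat. No set is used twice, so we obtain a polygonal sweep with at most $RK_n$ segments.

- *The flow.*

  For $e=uv$, the function $r_e=\gamma_v\circ\ell_u$ is now piecewise affine, with $O(RK_n)$ pieces. We have $q_e<p_e$ where $a_e<r_e$, and $q_e>p_e$ where $a_e>r_e$. If $a_e=r_e$ on a whole affine piece, then $r_e$ is strictly increasing there by (A), so $q_e=p_e$ in its interior. Hence the three cases of (11) occupy $O(RK_n)$ intervals per edge.

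  It follows that the Lebesgue densities $c$ and $g$ are piecewise polynomial of degree at most $D$, with $n^{O(1)}RK_n$ pieces. The point $f(\lambda)$ is a vertex of the polytope (10). A vertex is determined by which edges are empty and which are full, so it is one of at most $3^{|E|}$ linear functions of $(c,g)$.

  On one piece, the signs of $2^{O(n^2)}$ polynomials of degree at most $D$ decide which candidates are feasible and which of those is least. So $f$ has at most $(D+1)2^{O(n^2)}$ pieces there. Finally, the middle case of (11) equals $f_e(\ell_u(t))\,\ell_u'(t)$, and $\ell_u$ is increasing and piecewise affine. This gives the stated degree and number of pieces. $\square$

There can be about $K^n$ cells, but an algorithm need not visit them all.

**Theorem 5**
Suppose in addition that the data are rational, of total bit length $N$. Then solvability can be decided, and a solution as in Theorem 4 can be computed, in time $h(n,D)N^{O(1)}$ with an absolute constant in the exponent. Its breakpoints and coefficients are given exactly, as real algebraic numbers.

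*Proof.* Below, *bounded* means bounded in terms of $n$ and $D$, and $h$ denotes a bounded quantity that may grow from step to step. Call an algebraic number *short* if its degree is at most $h$ and its bit length is at most $hN^{O(1)}$. We use three standard facts of real algebraic computation [3].

1. A first-order problem over the reals of bounded size, with short parameters, can be solved in time $hN^{O(1)}$, with short sample points as output.
2. In such a step, bit lengths grow only by a bounded factor.
3. Distinct short numbers differ by at least $2^{-hN^{O(1)}}$.

Our steps are nested only $O(n)$ deep, so all numbers stay short.

- *Minimization.*

  Fix a short value $t$ of $\theta_k$. For a cell $Q$ in the other coordinates, let $m_Q(t)$ be the minimum of $\Psi_{k-1}$ on it. Finding $m_Q(t)$ is a problem of bounded size. The cells form a product of chains, and $Q\mapsto m_Q(t)$ is submodular.

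  We find its least minimizer $Q(t)$ by the divide and conquer method of [1]. Fix the middle value of one coordinate and solve recursively for the others. Least minimizers are monotone, so the two halves can be restricted to the boxes below and above this solution. Each of the $O(\log K_n)$ levels has total side length $O(nK_n)$. Over all coordinates, this takes $K_n\,O(n\log K_n)^n\le hN^{O(1)}$ evaluations.

  The same search decides whether $\Psi\ge0$, and computes $F^*$.

- *The functions $x_k$.*

  The cell $Q(t)$ is nondecreasing in $t$, so it changes at most $K_n$ times. Each change occurs at a boundary point of a set $\{t:m_Q(t)\le m_{Q'}(t)\}$, and such a point is short.

  Bisect every interval whose ends have different cells, until the lengths fall below the bound in fact 3. This finds every cell that equals $Q(t)$ on an interval of positive length. By continuity, $x_k$ is the minimum of $m_Q$ over these cells. Each of its coefficients and breakpoints is determined by at most two of them.

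- *The sweep and the flow.*

  For each mark $t$ at each vertex $v$, minimize $\Psi_n$ to find $z\in Z$ with $z_v=t$. Sort each coordinate of this list separately. Sorting can be done by repeatedly replacing two points with their meet and join, so the result is a chain in $Z$. It runs from $\mathbf 0$ to $\mathbf T$, and consecutive points lie in a common cell.

  Run the proof of Lemma 3 with this chain as $\Gamma_0$ and straighten the result. This shows that consecutive points can be joined in $Z$ by at most $R$ nondecreasing segments. Finding these segments is a problem of bounded size.

  The remaining steps of Theorem 4 compare boundedly many polynomials at a time. They need only the derivative of $X_v^0$, each piece of which is $b_v$ plus a polynomial with short rational coefficients. $\square$

## 3.3 Applications to moving networks

The motivation in [12] is communication between drones or satellites. There it is natural to model capacities and delays by analytic functions of time, between the moments when a link appears or disappears. Call the data *piecewise analytic* if they have finitely many pieces, each extending analytically to a neighbourhood of its closed interval.

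**Theorem 6**
If all $C_e$, $L_e$ and $b_v$ are piecewise analytic and (A) holds, then Problem 1 and every solvable instance of Problem 2 have a solution that is analytic outside a finite set of times.

*Proof.* Call a set or function *definable* if it has a first-order definition over the real field with restricted analytic functions. We use two facts from [6]. The members of a definable family of subsets of $\mathbb R$ are unions of a uniformly bounded number of points and intervals. Also, a definable function of one variable is analytic outside a finite set.

The data and the antiderivatives $A_e,B_v$ are definable. By the first fact, the integral of $C_e$ over a member of a definable family is a sum of boundedly many differences of $A_e$. So it is a definable function of the parameters.

Thus $\Psi$ is definable. Following the construction, so are $x_k$, $Z$, the sweep of Lemma 3, the labels, $\delta_v$ and $\lambda\mapsto\nu_e([0,\lambda])$. The last function is continuous, monotone and analytic outside a finite set, hence absolutely continuous. We may therefore take $c$ and $g$ to be ordinary derivatives, which are definable. Then (11) is definable, and the second fact applies. $\square$

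## 3.4 Limits of the method

Without storage, optimal flows can be very complicated [4]. Two small examples show that unlimited storage is needed in our bounds.

For Theorem 4, take edges $uv$, $uw$ and $wv$ of capacity 1, with traversal times $0$, $1$ and $0$. For an integer $m$, let $T=m+1$, let $b_u=1$ on $[0,m)$ and let $b_v=-1$ on $[\frac12,m+\frac12)$. All other supplies are zero. If storage is forbidden, conservation gives
$$F_{uw}(t)-F_{uw}(t-1)=b_u(t)+b_v(t).$$
The unique solution has $F_{uw}=1$ on the intervals $[j,j+\frac12)$ with $0\le j<m$, and $F_{uw}=0$ elsewhere. So the number of pieces grows with $T$, although $n$ and $K$ are fixed.

For Theorem 3, take the path $s\to v\to d$ with $T=4m$ and storage limit 1 at $v$. If both capacities are $1/2$, the value is $2m$. If the two edges take turns at capacity 1 for two time units each, starting with $sv$, the value is $m$. The functions $A_e$ of these instances differ by at most 1. Every fixed sequence of elementary operations is Lipschitz in the supremum norm, so none computes the value from the $A_e$ for all $m$.

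Some exponential dependence on $n$ is unavoidable when earliest arrival flows are listed piece by piece, even for constant data; see [5, 24]. We do not know whether the number of operations in Theorem 3 can be made polynomial in $n$.

## Use of Artificial Intelligence

This paper, including its proofs, was written by an AI system.
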